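\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of fast global null controllability for a viscous
Burgers' equation with a pressure-like control and one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the equation $y_t + y y_x - y_{xx} = u(t)$ on $[0,1]$ with
$y(t,1) = 0$, the controls being $u(t)$ and $y(t,0)$. Marbach proved that every
initial state in $L^2(0,1)$ can be steered to zero in any time $T > 0$. We give
a short proof of this theorem, carried out entirely in Cole-Hopf variables. In
these variables, explicit exponential barriers show that the boundary layer is
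small in $L^2$, and the null controllability of the linear heat equation then
applies directly. The control $u$ that we obtain is a single rectangular pulse
which depends only on $T$.
\end{abstract}

% ==============================================================================
\section{Introduction}
% ==============================================================================

\subsection{The control system and the main result}

Given $T > 0$, we study the following system, with scalar controls $u$ and $v$:
\begin{equation}
\label{burgers}
\left\{
\begin{array}{rll}
 y_t + y y_x - y_{xx} & = u(t) & \quad \mbox{in} \quad (0,T) \times (0,1), \\
 y(t,0) & = v(t) & \quad \mbox{in} \quad (0,T), \\
 y(t,1) & = 0 & \quad \mbox{in} \quad (0,T), \\
 y(0,x) & = y_0(x) & \quad \mbox{in} \quad (0,1).
\end{array}
\right.
\end{equation}
Solutions are taken in
$X = L^2((0,T); H^1(0,1)) \cap \mathcal{C}^0([0,T]; L^2(0,1))$, where they are
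unique (see Remark~\ref{rk.unique}). Our purpose is to give a short proof of the
following result.

\begin{theorem}
\label{thm.main}
For every $T > 0$ and every $y_0 \in L^2(0,1)$, there are controls
$u \in L^\infty(0,T)$ and $v \in H^{1/4}(0,T)$ for which the solution $y \in X$
of~(\ref{burgers}) satisfies $y(T,\cdot) \equiv 0$. Moreover, one can take
\begin{equation}
\label{def.u}
 u = -2a^3 \, \mathbf{1}_{(\tau - a^{-2},\, \tau)},
\end{equation}
where $\tau = T/2$ and $a > 0$ depends only on $T$.
\end{theorem}

The first assertion is the main theorem of Marbach~\cite{marbach}. The second
one is a by-product of our proof.

\subsection{Boundary layers as a motivation}

To erase a large initial state quickly, one sends a strong flow through the
domain. This flow is incompatible with the condition at the uncontrolled end
$x = 1$, and leaves a large boundary layer there. System~(\ref{burgers}) was
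studied in~\cite{marbach} as a model for the same difficulty in J.-L.~Lions'
problem on the Navier-Stokes equations, with $u$ standing for a pressure
gradient. Coron, Marbach and Sueur~\cite{cms} later solved that problem under
Navier slip conditions. A solution in the no-slip case is announced in the
recent preprint~\cite{llwz}.

\subsection{Previous works on this problem}

When $u = 0$, local null controllability holds in small time, as shown by
Fursikov and Imanuvilov~\cite{fi}. The global property fails, even when both
ends are controlled. This is due to Guerrero and Imanuvilov~\cite{gi}, who use
the Cole-Hopf transform~\cite{cole, hopf} to reduce the question to a control
problem for the heat equation under a positivity constraint. We adopt the same
point of view.

Chapouly~\cite{chapouly} added the control $u(t)$ and obtained small time global
controllability with two boundary controls, by Coron's return method
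(see~\cite[Chapter 6]{coron}). Marbach~\cite{marbach} removed the control at
$x = 1$. His proof has five steps: smoothing of the initial state, convergence
to a large steady state, a brief push-down by $u$, dissipation of the boundary
layer, and local exact control. The second and fourth steps rest on Fourier
expansions in Cole-Hopf variables. The third one rests on a nonlinear comparison
and an energy estimate. Robin~\cite{robin} adapted this scheme to generalized
Burgers' equations, for which no Cole-Hopf transform is available, and refers
to~\cite{marbach} for system~(\ref{burgers}). We know of no earlier proof that
departs from this scheme.

Several of our ingredients come from~\cite{marbach}: the motion itself (a strong
inflow followed by a brief push-down), the idea of prescribing the left boundary
data in Cole-Hopf variables, and the use of a small control for the heat
equation at the end. The exponential shape of the transformed layer is also
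computed there. However, we use none of the results of that paper.

\subsection{Strategy of the proof}

We apply the Cole-Hopf transform on the whole of $[0,T]$, including the time
during which $u$ acts. The control $u$ becomes a potential, and we have to drive
a \emph{positive} solution $z$ of a linear equation to a constant
(Section~\ref{section.hc}). This is done in two stages.

\medskip
\textbf{Hyperbolic stage} (Section~\ref{section.hyperbolic}). Since $u \leq 0$,
the potential has the good sign for the maximum principle. One pair of barriers
covers both the inflow and the push-down. It shows that, up to a constant
factor, $z(T/2,x) = 1 + O(e^{-a(1-x)})$.

\medskip
\textbf{Parabolic stage} (Section~\ref{section.parabolic}). The error term is
the boundary layer. Its $L^2$ norm is $O(a^{-1/2})$, so a small control for the
heat equation removes it without destroying positivity.

\medskip
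The gain comes from never returning to $y = -2z_x/z$ between the two stages.
No smallness of $z_x$ is needed, so we do not have to wait for the layer to
dissipate. The only result that we import from control theory is the null
controllability of the linear heat equation (Theorem~\ref{thm.heat}).

\subsection{Functional setting and a linear comparison lemma}

For a bounded interval $I$, which is $(0,1)$ unless stated otherwise, let
\begin{equation*}
 W_T = L^2((0,T); H^2(I)) \cap H^1((0,T); L^2(I)).
\end{equation*}
We use two textbook facts (see~\cite[Chapters 1 and 4]{lm}).
\begin{itemize}
\item[(F1)] $W_T$ embeds continuously in $\mathcal{C}^0([0,T]; H^1(I))$, hence
in $\mathcal{C}^0([0,T] \times \bar{I})$. For $w \in W_T$, the traces of $w_x$
at the ends of $I$ belong to $H^{1/4}(0,T)$.
\item[(F2)] Let $c$ be bounded and $f \in L^2((0,T) \times I)$. Impose a
homogeneous Dirichlet or Neumann condition at each end of $I$, and let
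$w_0 \in H^1(I)$ vanish at the Dirichlet ends. Then $w_t - w_{xx} + cw = f$,
$w(0,\cdot) = w_0$, has a unique solution in $W_T$, which depends continuously
on $(w_0, f)$.
\end{itemize}
We also need the usual maximum principle, in the following form.

\begin{lemma}
\label{lemma.comparison}
Let $c \geq 0$ be bounded. Let $w \in W_T$ satisfy $w_t - w_{xx} + cw \geq 0$
and $w(0,\cdot) \geq 0$. At each end of $I$, assume either that $w \geq 0$ on
$(0,T)$, or that the outward derivative of $w$ is nonnegative on $(0,T)$. Then
$w \geq 0$.
\end{lemma}

\begin{proof}
Multiply the inequality by $w^- = \max(-w,0)$ and integrate by parts. With
$\partial_n$ denoting the outward derivative, this gives
\begin{equation*}
 \frac{1}{2} \frac{d}{dt} \int_I (w^-)^2
 \leq - \int_I \left( (w^-)_x^2 + c \, (w^-)^2 \right)
 - \sum_{\partial I} w^- \partial_n w \leq 0.
\end{equation*}
As $w^-$ vanishes at $t = 0$, it vanishes at all times.
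\end{proof}

% ==============================================================================
\section{Reduction to a linear system}
\label{section.hc}
% ==============================================================================

To $y_0 \in L^2(0,1)$ we associate
\begin{equation}
\label{def.z0}
 z_0(x) = \exp\left( -\frac{1}{2} \int_0^x y_0(s) \, ds
 - \frac{1}{2} \|y_0\|_{L^1} \right).
\end{equation}
Thus $z_0 \in H^1(0,1)$, $y_0 = -2z_0'/z_0$ and, however large $y_0$ may be,
$0 < z_0 \leq 1$ on $[0,1]$. For $u \in L^\infty(0,T)$, we set
\begin{equation*}
 Lz = z_t - z_{xx} - \frac{1}{2} u(t)(1-x) z
\end{equation*}
and consider the following system, in which nothing is prescribed at $x = 0$:
\begin{equation}
\label{linear}
 Lz = 0, \qquad z_x(\cdot,1) = 0, \qquad z(0,\cdot) = z_0.
\end{equation}

\begin{lemma}
\label{lemma.hc}
Let $z \in W_T$ be a solution of~(\ref{linear}) which is positive on
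$[0,T] \times [0,1]$. Then $y = -2z_x/z$ belongs to $X$, its trace
$v = y(\cdot,0)$ belongs to $H^{1/4}(0,T)$, and $y$ solves~(\ref{burgers}).
\end{lemma}

\begin{proof}
By (F1), $z$ lies between two positive constants, and $z_x$ belongs to
$L^\infty_t L^2_x \cap L^2_t L^\infty_x$, so that $z_x^2$ is square integrable.
Hence $\psi = \ln z$ belongs to $W_T$. By (F1) again, $y = -2\psi_x \in X$ and
$v \in H^{1/4}(0,T)$. Dividing $Lz = 0$ by $z$, we get
\begin{equation*}
 \psi_t - \psi_x^2 - \psi_{xx} = \frac{1}{2} u(t)(1-x).
\end{equation*}
Applying $-2\partial_x$ yields $y_t + \frac{1}{2}(y^2)_x - y_{xx} = u(t)$ in the
sense of distributions. The conditions $y(\cdot,1) = 0$ and $y(0,\cdot) = y_0$
follow from~(\ref{linear}).
\end{proof}

\begin{remark}
\label{rk.unique}
System~(\ref{burgers}) has no other solution $\hat{y} \in X$ with the same data.
Indeed, $w = \hat{y} - y$ has zero initial and boundary values and satisfies
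$w_t - w_{xx} = -\frac{1}{2}((y+\hat{y})w)_x$. Hence
$\frac{d}{dt}\|w\|_{L^2}^2 \leq \frac{1}{8}\|y+\hat{y}\|_{L^\infty}^2
\|w\|_{L^2}^2$, and $w = 0$ by Gr\"onwall's lemma.
\end{remark}

% ==============================================================================
\section{Hyperbolic stage and barriers for the boundary layer}
\label{section.hyperbolic}
% ==============================================================================

The next lemma is the core of the proof. It compares $z$ with the Cole-Hopf
transform $E$ of a flow which is uniform in space, and whose speed is brought
from $2a$ down to $0$ by the pulse $u$. This flow violates the condition at
$x = 1$, and a second exponential $B$ absorbs the defect.

\begin{lemma}
\label{lemma.barrier}
Let $\tau, a > 0$ satisfy $a^2 \tau \geq 2a + 1$, and let $u$ be given
by~(\ref{def.u}). Let $z_0 \in H^1(0,1)$ with $0 < z_0 \leq 1$ on $[0,1]$. Then
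there are a solution $z \in W_\tau$ of~(\ref{linear}), positive on
$[0,\tau] \times [0,1]$, and a constant $\lambda > 0$ such that
\begin{equation}
\label{estimate}
 - e^{-a} \leq \frac{z(\tau,x)}{\lambda} - 1 \leq e^{1 - a(1-x)}
 \quad \mbox{for} \quad x \in [0,1].
\end{equation}
\end{lemma}

\begin{proof}
Since $u \leq 0$, Lemma~\ref{lemma.comparison} applies to $L$. For
$t \in [0,\tau]$, set
\begin{equation*}
 \alpha(t) = a + \frac{1}{2} \int_0^t u(s) \, ds,
 \qquad A(t) = \int_0^t \alpha(s)^2 \, ds.
\end{equation*}
The function $\alpha$ equals $a$ until the time $\tau - a^{-2} > 0$, and then
decreases linearly to $\alpha(\tau) = 0$. Therefore $A(t) \leq a^2 t$ for all
$t$, and
\begin{equation}
\label{bound.A}
 A(t) \geq a^2 \tau - 1 \geq 2a
 \quad \mbox{for} \quad t \in [\tau - a^{-2}, \tau].
\end{equation}
We introduce
\begin{equation*}
 E(t,x) = e^{A(t) + \alpha(t)(1-x)}, \qquad B(t,x) = e^{a^2 t - a(1-x)}.
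\end{equation*}
We have $E_t - E_{xx} = \alpha'(t)(1-x)E$, that is, $LE = 0$. The functions $B$
and $1$ are positive solutions of the heat equation, so $LB \geq 0$ and
$L1 \geq 0$.

\medskip
\textbf{Choice of the boundary data.}\quad
We complete~(\ref{linear}) with the condition
\begin{equation*}
 z(t,0) = g(t) := z_0(0) + E(t,0) - e^a.
\end{equation*}
The function $g$ is Lipschitz and $g(0) = z_0(0)$. Hence (F2), applied to
$z - g$, provides a solution $z \in W_\tau$.

\medskip
\textbf{Positivity.}\quad
At each time, either $\alpha(t) = a$ or~(\ref{bound.A}) holds. Thus
$E(t,0) \geq e^a$, and $g \geq m := \min z_0 > 0$. The function
$m e^{\alpha(t) - a}$ is at most $m$, does not depend on $x$, and satisfies
$L(m e^{\alpha - a}) = x \alpha' m e^{\alpha - a} \leq 0$. By
Lemma~\ref{lemma.comparison}, $z \geq m e^{\alpha - a} > 0$.

\medskip
\textbf{Barriers.}\quad
The difference $r = z - E$ satisfies $Lr = 0$. Its values
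$r(0,x) = z_0(x) - e^{a(1-x)}$ and $r(t,0) = z_0(0) - e^a$ lie in $[-e^a, 0]$.
At the right end,
\begin{equation*}
 0 \leq r_x(t,1) = \alpha(t) e^{A(t)} \leq a e^{a^2 t} = B_x(t,1).
\end{equation*}
Lemma~\ref{lemma.comparison}, applied to $r + e^a$ and to $B - r$, gives
\begin{equation*}
 - e^a \leq z - E \leq B \quad \mbox{on} \quad [0,\tau] \times [0,1].
\end{equation*}
Since $\alpha(\tau) = 0$, the function $E(\tau,\cdot)$ is the constant
$\lambda := e^{A(\tau)}$. By~(\ref{bound.A}), we have $e^a/\lambda \leq e^{-a}$
and $B(\tau,x)/\lambda \leq e^{1-a(1-x)}$. This proves~(\ref{estimate}).
\end{proof}

% ==============================================================================
\section{Parabolic stage and exact controllability}
\label{section.parabolic}
% ==============================================================================

\subsection{Null controllability of the heat equation with a lower bound}

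The null controllability of the one-dimensional heat equation goes back to
Fattorini and Russell~\cite{fr}. We use its standard form with a distributed
control and Neumann conditions (see~\cite{fi}, or~\cite{fggp} with all lower
order coefficients equal to zero).

\begin{theorem}[\cite{fi, fggp}]
\label{thm.heat}
For every $\tau > 0$, there is $K_\tau > 0$ with the following property. For
every $q_0 \in L^2(-1,1)$, there is $f \in L^2((0,\tau) \times (-1,1))$,
vanishing for $x > 0$, such that $\|f\|_{L^2} \leq K_\tau \|q_0\|_{L^2}$ and
such that the solution of
\begin{equation}
\label{heat}
\left\{
\begin{array}{rll}
 q_t - q_{xx} & = f & \quad \mbox{in} \quad (0,\tau) \times (-1,1), \\
 q_x(t,\pm 1) & = 0 & \quad \mbox{in} \quad (0,\tau), \\
 q(0,x) & = q_0(x) & \quad \mbox{in} \quad (-1,1)
\end{array}
\right.
\end{equation}
satisfies $q(\tau,\cdot) \equiv 0$.
\end{theorem}

\begin{lemma}
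\label{lemma.heat}
For every $\tau > 0$, there is $C_\tau > 0$ with the following property. For
every $q_0 \in H^1(0,1)$, there is a solution $q \in W_\tau$ of $q_t = q_{xx}$
with $q_x(\cdot,1) = 0$, $q(0,\cdot) = q_0$, $q(\tau,\cdot) = 0$ and
\begin{equation*}
 q \geq \min q_0 - C_\tau \|q_0\|_{L^2(0,1)}
 \quad \mbox{on} \quad [0,\tau] \times [0,1].
\end{equation*}
\end{lemma}

\begin{proof}
Extend $q_0$ to an even function in $H^1(-1,1)$, and take $f$ and $q$ from
Theorem~\ref{thm.heat}. Write $q = q^1 + q^2$, where $q^1$ solves~(\ref{heat})
with zero source and $q^2$ solves~(\ref{heat}) with zero initial data. By (F2),
both belong to $W_\tau$ with $I = (-1,1)$. Lemma~\ref{lemma.comparison} gives
$q^1 \geq \min q_0$. By (F1) and (F2),
$\|q^2\|_{L^\infty} \leq C \|f\|_{L^2} \leq \sqrt{2}\, C K_\tau
\|q_0\|_{L^2(0,1)}$, where $C$ depends only on $\tau$. It remains to restrict
$q$ to $x \in (0,1)$, where $f$ vanishes.
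\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $\tau = T/2$. Fix $a > 0$, depending only on $T$, so large that
\begin{equation*}
 a^2 \tau \geq 2a + 1 \qquad \mbox{and} \qquad
 e^{-a} + \frac{2 C_\tau}{\sqrt{a}} < 1.
\end{equation*}
Define $u$ by~(\ref{def.u}) and $z_0$ by~(\ref{def.z0}), and take
$z \in W_\tau$ and $\lambda$ from Lemma~\ref{lemma.barrier}. The function
$q_0 = z(\tau,\cdot)/\lambda - 1$ belongs to $H^1(0,1)$. By~(\ref{estimate}), we
have $\min q_0 \geq -e^{-a}$ and $|q_0(x)| \leq e^{1-a(1-x)}$, so that
\begin{equation*}
 \|q_0\|_{L^2(0,1)} \leq \frac{e}{\sqrt{2a}} \leq \frac{2}{\sqrt{a}}.
\end{equation*}
By our choice of $a$, the function $q$ given by Lemma~\ref{lemma.heat} satisfies
$q > -1$ on $[0,\tau] \times [0,1]$. We extend $z$ by
\begin{equation*}
 z(t,x) = \lambda \left( 1 + q(t-\tau,x) \right)
 \quad \mbox{for} \quad t \in [\tau,T].
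\end{equation*}
The two pieces agree at $t = \tau$, so $z \in W_T$. As $u = 0$ on $(\tau,T)$,
$z$ is a positive solution of~(\ref{linear}) on $[0,T] \times [0,1]$. By
Lemma~\ref{lemma.hc}, $y = -2z_x/z \in X$ is the solution of~(\ref{burgers}) for
the controls $u \in L^\infty(0,T)$ and $v = y(\cdot,0) \in H^{1/4}(0,T)$.
Finally, $z(T,\cdot) \equiv \lambda$, and therefore $y(T,\cdot) \equiv 0$.
\end{proof}

% ==============================================================================
\section{Conclusion}
% ==============================================================================

Two observations make the proof short. First, a nonpositive control $u$ acts on
the Cole-Hopf variable as an absorption term, so that the inflow and the
push-down are handled by the same barriers. Second, the transformed boundary
layer is already small in $L^2$ and almost nonnegative, which is all that the
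linear theory requires. Thus the preliminary smoothing, the Fourier estimates,
the nonlinear comparisons and the dissipation stage of~\cite{marbach} are no
longer needed.

Both observations depend on the exact linearization. For equations which have
none, such as those of~\cite{cms} and~\cite{robin}, our argument does not
replace the dissipation method introduced in~\cite{marbach}.

\begin{thebibliography}{99}

\bibitem{chapouly}
M.~Chapouly.
Global controllability of nonviscous and viscous Burgers-type equations.
\emph{SIAM J. Control Optim.}, 48(3):1567--1599, 2009.

\bibitem{cole}
J.~D. Cole.
On a quasi-linear parabolic equation occurring in aerodynamics.
\emph{Quart. Appl. Math.}, 9:225--236, 1951.

\bibitem{coron}
J.-M. Coron.
\emph{Control and Nonlinearity}.
Mathematical Surveys and Monographs 136, American Mathematical Society, 2007.

\bibitem{cms}
J.-M. Coron, F.~Marbach and F.~Sueur.
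Small-time global exact controllability of the Navier-Stokes equation with
Navier slip-with-friction boundary conditions.
\emph{J. Eur. Math. Soc.}, 22(5):1625--1673, 2020.

\bibitem{fr}
H.~O. Fattorini and D.~L. Russell.
Exact controllability theorems for linear parabolic equations in one space
dimension.
\emph{Arch. Rational Mech. Anal.}, 43:272--292, 1971.

\bibitem{fggp}
E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos, S.~Guerrero and J.-P. Puel.
Null controllability of the heat equation with boundary Fourier conditions: the
linear case.
\emph{ESAIM Control Optim. Calc. Var.}, 12(3):442--465, 2006.

\bibitem{fi}
A.~V. Fursikov and O.~Yu. Imanuvilov.
\emph{Controllability of Evolution Equations}.
Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{gi}
S.~Guerrero and O.~Yu. Imanuvilov.
Remarks on global controllability for the Burgers equation with two control
forces.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 24(6):897--906, 2007.

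\bibitem{hopf}
E.~Hopf.
The partial differential equation $u_t + u u_x = \mu u_{xx}$.
\emph{Comm. Pure Appl. Math.}, 3:201--230, 1950.

\bibitem{llwz}
J.~Liao, Q.~L\"u, Y.~Wang and P.~Zhang.
Small time global controllability of Navier-Stokes equations.
Preprint, arXiv:2612.24492, 2026.

\bibitem{lm}
J.-L. Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications}, Vols. I and II.
Springer, 1972.

\bibitem{marbach}
F.~Marbach.
Small time global null controllability for a viscous Burgers' equation despite
the presence of a boundary layer.
\emph{J. Math. Pures Appl.}, 102(2):364--384, 2014. Preprint version:
arXiv:1301.2987.

\bibitem{robin}
R.~Robin.
Small-time global null controllability of generalized Burgers' equations.
\emph{ESAIM Control Optim. Calc. Var.}, 29, article 26, 2023.

\end{thebibliography}

\end{document}
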